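# Decay rates of linear port-Hamiltonian descriptor systems under structure-preserving output feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a linear port-Hamiltonian (pH) descriptor system, stabilizability by structure-preserving output feedback is decided by rank conditions on the coefficient matrices. This paper asks how fast the closed loop can be made to decay. For time-invariant feedback, we prove that the best decay rate is NP-hard to approximate within a factor $2^{n^c}$, for every fixed $c$. Here $n$ is the state dimension, the data are rational numbers in binary, and the number of ports is not fixed. The result holds for undamped mechanical systems that every positive definite gain stabilizes. It covers positive diagonal gains, all structure-preserving proportional and proportional-derivative gains, and all structure-preserving controllers of degree at most $n^\theta$, for any fixed $\theta<1$. For periodic feedback, we prove that the attainable rates are characterized by a rank test, provided that the ports are independent and the closed-loop dynamical order is admissible and exceeds its minimum by at least two. A constant derivative gain and a periodic positive definite proportional gain then attain every rate allowed by the uncontrollable and unobservable modes. The size of the proportional gain is linear in the rate, which is the optimal order.

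## 1. Introduction

The object of this paper is the descriptor system

$$E\dot x=Ax+Bu,\qquad y=Cx,\tag{1.1}$$

with $E,A\in\mathbb R^{n\times n}$ and $B,C^T\in\mathbb R^{n\times m}$. Its dynamical order is $\operatorname{rank}(E)$.

Static output-feedback stabilization is intractable for general systems. Blondel and Tsitsiklis (1997) proved NP-hardness for gains with prescribed bounds. Löfberg (2026), Ahmadi et al. (2026), and Barkai and Shames (2026) removed the bounds, and Liu (2026) proved completeness for the existential theory of the reals.

Port-Hamiltonian (pH) systems are an important exception. Chu and Mehrmann (2024) characterized their structure-preserving stabilizability by rank conditions. Shi and Zhang (2025) expressed these conditions through $E,A,B,C$ alone. Under their conditions any positive definite proportional gain works, and a derivative gain assigns the dynamical order.

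These results give no stability margin, and Chu and Mehrmann (2024, Section 3) name the design of a robustly stable closed loop as an important next question. For mechanical systems this is the problem of optimal damping, for which many numerical methods exist (Veselić, 2011; Jakovčević Stor et al., 2021; Mehrmann and Mengi, 2024). The hardness theorems above do not settle its complexity. They separate stabilizable plants from unstabilizable ones, and for pH systems that distinction is easy.

Time-varying gains are an alternative. Brockett (1999) asked what they can stabilize, and Moreau and Aeyels (2004) gave sufficient conditions for gains without a sign constraint. For nonnegative gains, the closest result is due to Ghisi, Gobbino and Haraux (2016). They obtain every decay rate for $\ddot q+2\delta(t)\dot q+\Sigma q=0$ with periodic $\delta\ge0$. In that equation every coordinate is actuated, and there are no internal losses or algebraic constraints.

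This paper makes three contributions.

1. We show that the pH structure does not make rate optimization tractable. The best time-invariant decay rate is NP-hard to approximate within $2^{n^c}$, even if structure-preserving dynamic controllers of degree $n^\theta$, $\theta<1$, are allowed (Theorem 3.1). For constant gains, the same holds for the distance to instability and the total energy criterion (Corollary 3.1).

2. We determine the best rate attainable with a constant derivative gain and a periodic positive definite proportional gain, for every admissible dynamical order at least two above the minimum (Theorem 4.1). The criterion is the rank test of Shi and Zhang, imposed on a half-plane instead of the imaginary axis. Internal losses and singular pencils are allowed.

3. We show that neither the derivative gain nor the restriction on the order can be omitted from the second result (Example 4.1).

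Section 2 formulates the problems. Sections 3 and 4 treat time-invariant and periodic feedback, respectively. A condensed form is derived in the appendix.

**Notation.** The imaginary unit is $\mathrm i$, and $M^*$ is the conjugate transpose. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. The relations $M\ge0$ and $M>0$ include $M=M^*$. For an index set $U$, $\Pi_U$ is the coordinate projector and $\mathbf 1_U$ is the indicator vector.

## 2. Problem formulation and preliminaries

A pair $(E,A)$ is *regular* if $\det(sE-A)\not\equiv0$. It is then *impulse-free* if this polynomial has degree $\operatorname{rank}(E)$, and *asymptotically stable* if all its roots have negative real part. The pair is regular and impulse-free exactly when no $x\ne0$ satisfies $Ex=0$ and $Ax\in\operatorname{range}(E)$ (Dai, 1989).

We use the notion of pH representation adopted by Shi and Zhang (2025).

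**Definition 2.1.** A *pH representation* of (1.1) consists of matrices $J,R,Q,G,P$ such that $A=(J-R)Q$, $B=G-P$, $C=(G+P)^TQ$, the matrix $Q^TJQ$ is skew-symmetric, and

$$Q^TE\ge0,\qquad Q^TRQ\ge0,\qquad Q^TP=0.$$

**Assumption 2.1.** System (1.1) has a pH representation, which need not be known, and $\operatorname{rank}(B)=m$.

The transfer function of a regular pH system is positive real. Indeed, $C=B^TQ$, so $(sE-A)x=Bu$ and $\Re(s)\ge0$ imply $\Re(y^*u)=\Re(x^*Q^T(sE-A)x)\ge0$.

A time-invariant controller is a law $u=-Z(s)y+v$, where $Z$ is a real rational $m\times m$ matrix, possibly improper. Let $Z=D^{-1}N$ be a left coprime polynomial factorization. The *degree* of $Z$ is the largest degree of an $m\times m$ minor of $[D\ \ N]$. This is the McMillan degree, with poles at infinity included (Kailath, 1980). The closed-loop poles are the roots of

$$\chi(s)=\det\begin{bmatrix}sE-A&-B\\ N(s)C&D(s)\end{bmatrix},\tag{2.1}$$

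and the decay rate is $\rho(Z)=\inf\{-\Re(s):\chi(s)=0\}$. If $Z$ has degree at most $k$, Laplace expansion gives $\deg\chi\le n+k$.

**Definition 2.2.** A controller is *structure-preserving* if $\chi\not\equiv0$ and the closed-loop transfer function from $v$ to $y$ is positive real. The set of such controllers of degree at most $k$ is denoted by $\mathcal Z_k$.

This includes every controller that produces a regular pH closed loop, whatever the closed-loop representation is. In particular, every proportional-derivative law $Z=K+sF$ that solves Problem 2.2 of Shi and Zhang (2025) lies in $\mathcal Z_m$, even if $K$ is nonsymmetric or $F$ is indefinite.

**Problem 2.1.** Maximize $\rho(Z)$ over a given class of structure-preserving controllers.

For a time-varying closed loop, the decay rate is the supremum of those $\alpha$ for which every solution with $v=0$ is $O(e^{-\alpha t})$.

**Problem 2.2.** Given $\alpha\ge0$ and an integer $r$, find a constant $F$ and a smooth periodic $K(t)>0$ such that

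$$u=-K(t)y-F\dot y+v\tag{2.2}$$

gives dynamical order $r$ and a decay rate greater than $\alpha$. At each time, the closed loop must be regular, impulse-free and pH, with $Q$ independent of time.

## 3. Inapproximability of the decay rate under time-invariant feedback

The hard instances are undamped mechanical systems with collocated forces and velocities:

$$M\ddot q+\Sigma q=C_0^Tu,\qquad y=C_0\dot q,\qquad M>0,\quad \Sigma>0,\quad \operatorname{rank}(C_0)=m.\tag{3.1}$$

With $x=(q,\dot q)$, they take the form (1.1) with

$$E=\begin{bmatrix}\Sigma&0\\0&M\end{bmatrix},\qquad A=\begin{bmatrix}0&\Sigma\\-\Sigma&0\end{bmatrix},\qquad C=B^T=[0\ \ C_0].$$

This is a pH representation with $Q=I$ and $R=0$. If (3.1) is controllable and observable, every $K>0$ stabilizes it (Shi and Zhang, 2025, Theorem 3.1).

**Theorem 3.1.** *Fix $c\ge1$ and $0<\theta<1$. There is a polynomial-time algorithm that maps each 3-SAT formula to a rational number $\alpha>0$ and a controllable and observable system (3.1), with rational coefficients and state dimension $n$, such that the following hold.*

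*(a) If the formula is satisfiable, then $\rho(K)>2^{n^c}\alpha$ for some diagonal matrix $K>0$.*

*(b) If it is unsatisfiable, then $\rho(Z)<\alpha$ for every structure-preserving controller $Z$ of degree at most $\max\{m,n^\theta\}$.*

*Hence it is NP-hard to approximate the best decay rate within a factor $2^{n^c}$, for every class that contains the gains in (a) and is contained in the class in (b).*

The construction places each logical constraint at its own frequencies, a device also used by Liu (2026). Each constraint is represented by a weakly coupled oscillator, which loses energy quickly only if the controller matches it. We analyze the controller through its maximal minors, as in the geometric theory of pole placement (Brockett and Byrnes, 1981; Rosenthal, 1994).

**Construction.** Let the formula have $\nu$ variables, with three distinct variables in each clause. Index the ports by the $m=2\nu$ literals, and let $\mathcal P_i$ be the pair of literals of variable $i$. A *test* is a partition $(U,W,V)$ of the ports of one of the following kinds, where $V$ always consists of the remaining ports:

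- $U=\mathcal P_i$ and $W=\emptyset$;
- $U=\emptyset$ and $W=\mathcal P_i$;
- $U$ consists of the three literals of a clause, and $W$ of their negations.

Let $\tau$ be the number of tests, and put

$$k=\big(6(m+1)^2\tau\big)^{\lceil 1/(1-\theta)\rceil},\qquad d=k+m+1,\qquad L=(m+1)d\tau .$$

List each test $(m+1)d$ times, and number the copies $j=1,\dots,L$. For a small rational $\gamma>0$, set

$$\kappa=\gamma^2,\qquad \varepsilon=\kappa^4,\qquad \alpha=\varepsilon\gamma^3 .$$

Copy $j$, with test $(U,W,V)$, has a coordinate vector $q_j$ indexed by $\{0\}\cup U\cup V$. Define $C_j$ and a symmetric matrix $H_j$ as follows.

- For $l\in U\cup V$, column $l$ of $C_j$ is the $l$th unit vector of $\mathbb R^m$. Column $0$ is $\kappa\mathbf 1_W$ if $U=\emptyset$, and zero otherwise.
- The nonzero entries of $H_j$ are $(H_j)_{ll}=j^d$ for $l\in V$ and $(H_j)_{0l}=(H_j)_{l0}=\kappa$ for $l\in U$.

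The plant is

$$\varepsilon^{-1}(\ddot q_j+j^2q_j)+H_jq_j=C_j^Tu\quad(1\le j\le L),\qquad y=\sum_jC_j\dot q_j .\tag{3.2}$$

Its state dimension is independent of $\gamma$ and satisfies $2L\le n\le 6(m+1)^2\tau k$. Thus $k\ge\max\{m,n^\theta\}$. Its transfer function is

$$\mathcal G(s)=\sum_j sC_j(\sigma_jI+H_j)^{-1}C_j^T,\qquad \sigma_j=(s^2+j^2)/\varepsilon .\tag{3.3}$$

Throughout this section, $\Gamma$ denotes a positive quantity bounded by $2^{\pi(n)}$ for a fixed polynomial $\pi$. Its value may change between occurrences, but it never depends on $\gamma$ or on the controller. For example, $\|H_j\|,\|C_j\|\le\Gamma$. We take $\gamma=2^{-n^{c'}}$ with a sufficiently large fixed integer $c'$. Then $\Gamma\gamma$ is as small as required below, and (3.2) is computable in polynomial time.

**Lemma 3.1.** *System (3.2) has the form (3.1) and is controllable and observable. Every $Z\in\mathcal Z_k$ satisfies $Z(\mathrm i\omega)+Z(\mathrm i\omega)^*\ge0$ for all but finitely many real $\omega$.*

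**Proof.** The stiffness blocks $\varepsilon^{-1}j^2I+H_j$ are positive definite and have disjoint spectra. For a test of the first kind, $C_j$ has rank $m$. If $U=\emptyset$, then $C_j$ is injective. Otherwise $\ker C_j$ is spanned by the unit vector with index $0$, which is not an eigenvector of $H_j$. The Hautus test gives observability, and controllability follows by collocation.

For all but finitely many $\omega$, the matrix $\mathcal G(\mathrm i\omega)$ is skew-Hermitian and nonsingular. The inverse of the closed-loop transfer function is $\mathcal G^{-1}+Z$. Its Hermitian part at $\mathrm i\omega$ is positive semidefinite and equals that of $Z$. $\square$

**Lemma 3.2.** *Given a satisfying assignment, let $K$ be diagonal, with entry $\kappa$ at true literals and $1/\kappa$ at false literals. Then $\rho(K)\ge\varepsilon\kappa/\Gamma$.*

**Proof.** Let $s$ be a closed-loop pole with $\Im(s)\ge0$. There is a unit vector $q=(q_j)$ such that, with $w=\sum_jC_jq_j$,

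$$(s^2+j^2)q_j+\varepsilon H_jq_j+\varepsilon sC_j^TKw=0\qquad(1\le j\le L).\tag{3.4}$$

Multiplying by $q_j^*$ and summing gives $s^2+\varepsilon(w^*Kw)s+b=0$, where $\frac12\le b\le L^2+1$. Since $\varepsilon w^*Kw\le\Gamma\kappa^3<1$, the roots of this quadratic are nonreal. Hence $|s|\le\Gamma$ and

$$-\Re(s)=\tfrac12\varepsilon\,|K^{1/2}w|^2.\tag{3.5}$$

By (3.4), $|(s^2+j^2)q_j|\le\Gamma\kappa^3$ for all $j$. Fix $j$ with $|q_j|\ge L^{-1/2}$. Then $|s-\mathrm ij|\le\Gamma\kappa^3$, and $|q_{j'}|\le\Gamma\kappa^3$ for $j'\ne j$. Consequently, $x=q_j$ satisfies $|x|\ge0.9$ and

$$\big|(\sigma_jI+H_j+\mathrm ij\,C_j^TKC_j)x\big|\le\Gamma\kappa^2,\qquad |K^{1/2}(w-C_jx)|\le\Gamma\kappa^{5/2}.\tag{3.6}$$

By (3.5), it suffices to prove $|K^{1/2}C_jx|^2\ge\kappa/\Gamma$. Let $h$ be the norm of $x$ with the entry $x_0$ removed.

If $U=\emptyset$, then $W$ contains a false literal, so $|K^{1/2}C_jx|^2\ge\kappa h^2+\kappa|x_0|^2=\kappa|x|^2$.

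If $U\ne\emptyset$, then $|K^{1/2}C_jx|^2\ge\kappa h^2$, and $U$ contains a true literal $l$. We may assume $h\le\frac12$, so that $|x_0|\ge\frac12$. Row $0$ of the first estimate in (3.6) gives $|\sigma_jx_0|\le\sqrt3\kappa h+\Gamma\kappa^2\le\kappa$. Thus $|\sigma_j|\le2\kappa$. Row $l$ now gives

$$\kappa|x_0|\le(2+j)\kappa h+\Gamma\kappa^2 .$$

Therefore $h\ge1/(4(L+2))$. $\square$

**Lemma 3.3.** *If $\rho(Z)\ge\alpha$ for some $Z\in\mathcal Z_k$, then the formula is satisfiable.*

**Proof.** *Step 1: Normalization of the controller.*

Let $p(s)$ be the vector of $m\times m$ minors of $[D(s)\ \ N(s)]$. Scale $D$ and $N$ so that $\max_{1\le\omega\le2}|p(\mathrm i\omega)|=1$. Since $\deg p\le k$, interpolation at $k+1$ equally spaced points gives $|p(s)|\le\Gamma$ for $|s|\le L+1$. For such $s$, the Cauchy–Binet formula yields

$$\big|\det\big([D(s)\ \ N(s)]\,\Xi\big)\big|\le\Gamma\|\Xi\|^m,\qquad \Xi\in\mathbb C^{2m\times m}.\tag{3.7}$$

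By multilinearity, this determinant has Lipschitz constant at most $\Gamma$ in $\Xi$ on any set $\|\Xi\|\le\Gamma$.

Associate with each test the polynomial

$$a(s,t)=\det\big(D(s)(\Pi_W+t\Pi_V)+sN(s)(\Pi_U+\Pi_V)\big).$$

Its degree is at most $k+m=d-1$ in $s$ and at most $m$ in $t$. By (3.7) and Cauchy's estimates, its coefficients are bounded by $\Gamma$.

*Step 2: Every copy $j$ of the test gives $|a(\mathrm ij,j^d)|\le\Gamma\gamma$.*

Let $s$ run along the segment from $\mathrm ij$ to $s'=\mathrm i\sqrt{j^2-\alpha}$. The segment has length at most $\alpha$, and $\sigma=\sigma_j$ runs from $0$ to $\gamma^3$. On it, the sum $\widehat{\mathcal G}$ of the terms of (3.3) with index different from $j$ has norm at most $\Gamma\varepsilon$.

Put $f=\mathbf 1_W$ if $U=\emptyset$, and $f=0$ otherwise. For a scalar $h$, define

$$X=\sigma\Pi_U+\Pi_W+(\sigma+j^d)\Pi_V-h\mathbf 1_U\mathbf 1_U^T,\qquad Y=\Pi_U+\Pi_V+hff^T .$$

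For $h=\kappa^2/\sigma$, elimination of coordinate $0$ gives

$$\det(\sigma I+H_j)=\sigma\det X,\qquad C_j(\sigma I+H_j)^{-1}C_j^T=YX^{-1},$$

except at finitely many $\sigma$.

The parameter $h$ enters $DX+N(sY+\widehat{\mathcal G}X)$ through a term of rank at most one. The determinant of this matrix therefore has the form $\Delta_0(s)+h\Delta_1(s)$. Both functions are continuous on the segment. By (3.7) at $h=0$ and $h=1$, both are bounded by $\Gamma$.

Since $\chi=\det(sE-A)\det(D+N\mathcal G)$, we obtain, up to a nonzero constant factor,

$$\chi(s)=\psi(s)\big(\sigma\Delta_0(s)+\kappa^2\Delta_1(s)\big),\qquad \psi=\prod_{j'\ne j}\det(\sigma_{j'}I+H_{j'}).$$

By continuity, this identity holds on the whole segment.

All roots of $\chi$ are at distance at least $\alpha$ from $\mathrm ij$, so $|\chi(s')|\le2^{n+k}|\chi(\mathrm ij)|$. All roots of $\psi$ are at distance at least $\frac12$ from $s'$, so $|\psi(\mathrm ij)|\le2^n|\psi(s')|$. Hence

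$$|\gamma^3\Delta_0(s')+\gamma^4\Delta_1(s')|\le2^{2n+k}\gamma^4|\Delta_1(\mathrm ij)|,$$

which gives $|\Delta_0(s')|\le\Gamma\gamma$. By Step 1,

$$|\Delta_0(s')-a(s',j^d)|\le\Gamma(\gamma^3+\varepsilon),\qquad |a(s',j^d)-a(\mathrm ij,j^d)|\le\Gamma\alpha .$$

This proves the claim of Step 2.

*Step 3: Transfer of all tests to one frequency.*

The polynomial $\omega\mapsto a(\mathrm i\omega,\omega^d)$ has degree less than $(m+1)d$. Because $\deg_sa<d$, its coefficients are those of $a$, up to factors of modulus one. Step 2 bounds it by $\Gamma\gamma$ at $(m+1)d$ distinct integers in $[1,L]$. By Lagrange interpolation, every coefficient of $a$ is bounded by $\Gamma\gamma$.

Using Lemma 3.1, choose $s_0\in\mathrm i[1,2]$ such that $|p(s_0)|\ge\frac12$, $D(s_0)$ is nonsingular, and $Z_0=Z(s_0)$ satisfies $Z_0+Z_0^*\ge0$. Then $S=(I+Z_0)^{-1}(I-Z_0)$ has $\|S\|\le1$, and

$$[D(s_0)\ \ N(s_0)]=D_0\cdot\tfrac12[I+S\ \ \ I-S],\qquad D_0=D(s_0)(I+Z_0).$$

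The matrix $\frac12[I+S\ \ \ I-S]$ has norm at most one, so $|\det D_0|\ge|p(s_0)|\ge\frac12$.

For a given test, put $\Lambda=\Pi_U-\Pi_W$. Then

$$a(s_0,s_0)=s_0^{|U|+|V|}\det(D_0)\,\det\Big(\Pi_V+\tfrac12(\Lambda-S)\Lambda\Big).$$

The last matrix is block triangular. It follows that the principal submatrix of $\Lambda-S$ on $U\cup W$ has determinant at most $\Gamma\gamma$ in modulus. This submatrix has order at most six. Hence there is a unit vector $x$, supported on $U\cup W$, such that

$$|\Pi_{U\cup W}Sx-\Lambda x|\le\delta_0:=(\Gamma\gamma)^{1/6}.$$

Since $|Sx|\le1=|\Lambda x|$, we also have $|\Pi_VSx|\le\sqrt{2\delta_0}$. Thus, for one fixed contraction $S$, every test has a unit vector $x$ supported on $U\cup W$ with

$$|Sx-\Lambda x|\le\delta:=1/100.\tag{3.8}$$

*Step 4: Recovery of an assignment.*

The first two kinds of tests give unit vectors $x^+,x^-$ supported on $\mathcal P_i$ with $|Sx^\pm\mp x^\pm|\le\delta$. Adjust their phases so that $\lambda=(x^+)^*x^-\ge0$. Then

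$$|x^++x^-|\le|S(x^+-x^-)|+2\delta\le|x^+-x^-|+2\delta .$$

Since $4\lambda=|x^++x^-|^2-|x^+-x^-|^2$, this gives $\lambda\le2\delta$.

Let $S_i=2x^+(x^+)^*-\Pi_{\mathcal P_i}$, a Hermitian matrix of trace zero on $\mathcal P_i$. We have $|(S-S_i)x^+|\le\delta$ and $|(S-S_i)x^-|\le5\delta$. Orthogonalizing $x^-$ against $x^+$ shows that $|(S-S_i)x|\le13\delta|x|$ for all $x$ supported on $\mathcal P_i$.

At most one diagonal entry of $S_i$ is positive. Make the corresponding literal true, and assign the variable arbitrarily if there is no such entry.

Consider a clause. Split the vector in (3.8) into its three parts $x_i$, supported on the pairs $\mathcal P_i$, and let $\Lambda_i$ be the corresponding blocks of $\Lambda$. Then

$$\Big|\sum_i(S_i-\Lambda_i)x_i\Big|\le40\delta .$$

The summands are orthogonal, and $|x_i|\ge\frac12$ for some $i$. A traceless Hermitian $2\times2$ matrix is a multiple of a unitary matrix. For this $i$, therefore, $\|S_i-\Lambda_i\|\le80\delta<1$. The diagonal entry of $\Lambda_i$ at the literal occurring in the clause is $1$. The corresponding entry of $S_i$ is thus positive, and the clause is satisfied. $\square$

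**Proof of Theorem 3.1.** Lemma 3.1 gives the properties of the plant. Lemma 3.2 gives $\rho(K)\ge\alpha/(\Gamma\gamma)>2^{n^c}\alpha$ when $c'$ is large enough, which is (a). Lemma 3.3 gives (b). $\square$

The theorem extends to two other standard design criteria. For (3.1) and a stabilizing constant gain with $K+K^T\ge0$, put $A_K=E^{-1/2}(A-BKC)E^{-1/2}$. The distance to instability in the energy norm and the total energy criterion are

$$\beta(K)=\min_{\omega\in\mathbb R}\sigma_{\min}(\mathrm i\omega I-A_K),\qquad \mathcal J(K)=\int_0^\infty\|e^{tA_K}\|_F^2\,dt .$$

**Corollary 3.1.** *Fix $c\ge1$. For controllable and observable systems (3.1), it is NP-hard to approximate $\sup\beta(K)$ or $\inf\mathcal J(K)$ within a factor $2^{n^c}$. Here $K$ may range over the positive diagonal gains, the positive definite gains, or all stabilizing gains with $K+K^T\ge0$.*

**Proof.** We use the Schur-form argument of Davies and Simon (2006). Write $\rho=\rho(K)$. The resolvent $\Psi=(\mathrm i\omega I-A_K)^{-1}$ satisfies $\Psi+\Psi^*\ge0$, and its eigenvalues have modulus at most $1/\rho$. Hence

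$$\|\Psi+\Psi^*\|_F\le\operatorname{tr}(\Psi+\Psi^*)\le2n/\rho .$$

This bounds the strictly triangular part of a Schur form of $\Psi$, so $\|\Psi\|\le3n/\rho$. Therefore $\rho/(3n)\le\beta\le\rho$.

Since $A_K+A_K^T\le0$, the theorem of Wei (2021) gives $\|e^{tA_K}\|\le e^{\pi/2-\beta t}$. Thus $1/(2\rho)\le\mathcal J\le ne^\pi/(2\beta)$. Both $\beta$ and $1/\mathcal J$ agree with $\rho$ up to polynomial factors. Now apply Theorem 3.1 with $c+1$ in place of $c$. $\square$

## 4. Periodic proportional and derivative feedback with prescribed decay rate

Call an integer $r$ *admissible* if there are constant gains $K',F'$ such that $(E+BF'C,A-BK'C)$ is regular, impulse-free and asymptotically stable, and $\operatorname{rank}(E+BF'C)=r$. Theorem 4.2 and Algorithm 2 of Shi and Zhang (2025) provide such orders and gains from the coefficient matrices. The smallest order in that theorem is

$$r_0=\operatorname{rank}[E\ \ B]-m .$$

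A number $s\in\mathbb C$ is a *fixed mode* if it violates

$$\operatorname{rank}[sE-A\ \ B]=\operatorname{rank}\begin{bmatrix}sE-A\\ C\end{bmatrix}=n.\tag{4.1}$$

If an admissible order exists, there are finitely many fixed modes. Let $\rho_*$ be the minimum of $-\Re(s)$ over them, with $\rho_*=\infty$ if there are none.

**Theorem 4.1.** *Let Assumption 2.1 hold, let $r\ge r_0+2$ be admissible, and let $K_0>0$ be arbitrary. There are a symmetric matrix $F$ and constants $T,c_1,c_2,g_0>0$ such that the feedback (2.2) with*

$$K(t)=K_0+\ell(t)\ell(t)^T,\qquad \ell(t)\in\mathbb R^m,$$

*has the following properties for every $g\ge g_0$.*

*(a) For every continuous $\ell$ with $|\ell|^2\le g$, the closed loop has dynamical order $r$. At each time it is regular, impulse-free and pH, with the matrix $Q$ of any representation of (1.1). Its decay rate is at most $\min\{\rho_*,c_2g\}$.*

*(b) For some smooth $T$-periodic $\ell$ with $|\ell|^2\le g$, the decay rate is at least $\min\{\rho_*,c_1g\}$.*

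*In particular, for this $r$, Problem 2.2 is solvable if and only if (4.1) holds whenever $\Re(s)\ge-\alpha$. If $r=\operatorname{rank}[E\ \ B]$, one can take $F>0$.*

The proof starts from a condensed form. Put $m_1=r-r_0$.

**Lemma 4.1.** *Let Assumption 2.1 hold, let $r$ be admissible with gains $K',F'$, and let $K_0>0$. There is a unique matrix $E_0$ such that $Ex=Bu$ implies $u=E_0Cx$. It satisfies $E_0\ge0$ and $\operatorname{rank}(E_0+F')=m_1$. Let $\Pi$ be the orthogonal projector onto $\operatorname{range}(E_0+F')$, and for $\mu>0$ set*

$$F=\mu\Pi-E_0,\qquad u=-K_0y-F\dot y+w.\tag{4.2}$$

*Use orthogonal port coordinates in which $\Pi=\operatorname{diag}(I_{m_1},0)$, and write $y=(y_1,y_2)$ and $w=(w_1,w_2)$. Then:*

*(i) $\operatorname{rank}(E+BFC)=r$, and $Q^T(E+BFC)\ge0$ for every pH representation.*

*(ii) After elimination of uniquely determined algebraic variables, the system becomes*

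$$\dot z=\mathsf Az+\mathsf B\xi,\qquad \eta=\mathsf Cz+\mathsf D\xi,\qquad \xi=\begin{bmatrix}y_1\\w_2\end{bmatrix},\quad \eta=\begin{bmatrix}w_1-\mu\dot y_1\\y_2\end{bmatrix},\tag{4.3}$$

*with $z\in\mathbb R^{r_0}$. The matrices $\mathsf A,\mathsf B,\mathsf C,\mathsf D$ do not depend on $\mu$, and*

$$z^T(\mathsf Az+\mathsf B\xi)\le\xi^T(\mathsf Cz+\mathsf D\xi)\quad\text{for all }z,\xi.\tag{4.4}$$

*(iii) The fixed modes are the uncontrollable or unobservable eigenvalues of $(\mathsf A,\mathsf B,\mathsf C)$.*

**Proof.** See Appendix A. $\square$

Inequality (4.4) implies $\|e^{t\mathsf A}\|\le1$ for $t\ge0$ and $\mathsf D+\mathsf D^T\ge0$. The supplied power is

$$w^Ty=\mu y_1^T\dot y_1+\xi^T\eta.\tag{4.5}$$

The remaining feedback $w=-\ell\ell^Ty$ has the unique solution

$$w=-\ell\,\frac{\ell_1^Ty_1+\ell_2^T(\mathsf C_2z+\mathsf D_{21}y_1)}{1+\ell_2^T\mathsf D_{22}\ell_2},\tag{4.6}$$

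where the denominator is at least one. The closed loop is therefore an ordinary differential equation for the state $(z,y_1)$. Its coefficient matrix is continuous in $\ell$ and has norm $O(1+|\ell|^2)$. By (4.4) and (4.5), the *energy norm* $(|z|^2+\mu|y_1|^2)^{1/2}$ never increases.

Call a trajectory of (4.3) on a compact interval *dissipative* if $\xi$ is $C^1$ and $w^Ty<0$ throughout. Every dissipative trajectory is a closed-loop solution, for the gain

$$\ell=w/\sqrt{-w^Ty}.\tag{4.7}$$

We may thus design trajectories and read off the gain afterwards. Concatenation produces piecewise continuous gains, which will be smoothed at the end.

The inertia $\mu$ serves as an energy reservoir, in the spirit of Duindam and Stramigioli (2004). We first fill it, then use it to steer $z$ to zero, and finally dissipate its content. Here the reservoir variable $y_1$ also drives the plant. The assumption $m_1\ge2$ lets us control this effect by rotating $y_1$ without reducing $|y_1|$.

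In Lemmas 4.2–4.4, we assume that $m_1\ge2$ and that $(\mathsf A,\mathsf B,\mathsf C)$ is controllable and observable.

**Lemma 4.2.** *There is $b>0$ such that, for all sufficiently large $\mu$, every nonzero state can be steered by a piecewise continuous $\ell$ to a state with $y_1\ne0$ and $|z|\le b|y_1|$.*

**Proof.** *Step 1: Reaching $y_1\ne0$.*

Apply $\ell=0$. If $y_1$ stays zero, then $\xi=0$ and $\eta_1=0$. By observability, $y_2$ takes a value $f\ne0$ at some time, which we call $0$. From there use $\xi(t)=(te_1,-\delta f)$, where $e_1$ is a unit vector. At $t=0$,

$$w^Ty=-\delta|f|^2+\delta^2f^T\mathsf D_{22}f<0$$

for small $\delta>0$. This trajectory is dissipative on a short interval and reaches $y_1\ne0$.

*Step 2: Increasing $|y_1|$.*

Let $y_1(0)\ne0$. The set $\mathcal S=\{(e_1,e_2):|e_1|=1,\ |e_2|\le1\}$ is path connected because $m_1\ge2$. For measurable $e:[0,1]\to\mathcal S$, consider

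$$\dot z=\mathsf Az+\mathsf Be\zeta,\qquad \mu\dot\zeta=-e^T\mathsf Cz-(2\|\mathsf D\|+1)\zeta,\qquad \zeta(0)=|y_1(0)|.\tag{4.8}$$

Suppose that $e$ is smooth, $e_1(0)=y_1(0)/|y_1(0)|$, and $\zeta>0$. Then $\xi=\zeta e$ gives $w^Ty\le-\zeta^2$ by (4.5), so the trajectory is dissipative.

Let $f(t)=\mathsf C\exp(t\mathsf A)z(0)$. Observability gives $\int_0^1|f|\ge a_0|z(0)|$ for a constant $a_0>0$. First choose a measurable $e$ with $-e^Tf=|f_1|+|f_2|\ge|f|$. Put

$$a=2\|\mathsf C\|\|\mathsf B\|+2\|\mathsf D\|+1,\qquad \bar\zeta(t)=\max_{[0,t]}|\zeta| .$$

Variation of constants gives $\mu\dot\zeta\ge|f|-a\bar\zeta$.

Let $\mu\ge2a$. As long as $\zeta$ has been positive, integration from a point where $\bar\zeta(t)$ is attained gives $\zeta(t)\ge\bar\zeta(t)/2$. Hence $\zeta$ stays positive on $[0,1]$, and

$$(\mu+2a)\zeta(1)\ge\mu\zeta(0)+a_0|z(0)| .$$

Set $b=(2a+2)/a_0$. If $|z(0)|>b\zeta(0)$, then $\zeta(1)\ge(1+2/(\mu+2a))\zeta(0)$.

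Since $\mathcal S$ is path connected, $e$ is an $L^1$ limit of smooth $\mathcal S$-valued functions with the required initial value. The corresponding solutions of (4.8) converge uniformly. So whenever $|z|>b|y_1|$, some dissipative trajectory multiplies $|y_1|$ by at least $1+1/(\mu+2a)$. The energy norm never increases, so this can be repeated only finitely often. $\square$

**Lemma 4.3.** *For all sufficiently large $\mu$, every state with $y_1\ne0$ and $|z|\le b|y_1|$ is joined by a dissipative trajectory to a state with $z=0$ and $y_1\ne0$.*

**Proof.** Normalize $|y_1(0)|=1$. By controllability, there is a linear map assigning to each vector $z_f$ a smooth input, supported in $[\frac14,\frac34]$, that steers $\dot z=\mathsf Az+\mathsf B\xi$ from $0$ to $z_f$ in unit time. Choose $b_0>0$ so that this input is bounded by $\frac14$ whenever $|z_f|\le b_0$.

Since $\|e^{\mathsf A}\|\le1$, a succession of $\lceil b/b_0\rceil$ such inputs steers $z(0)$ to zero. One more reaches any $z_f$ with $|z_f|\le b_0$, at time $t_1=\lceil b/b_0\rceil+1$. The combined input is affine in $z_f$. Write it as $\zeta(t)(h(t),e_2(t))$, where $\zeta(t)=1-t/(2t_1)$. Then $|(h,e_2)|\le\frac12$.

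We replace $h$ by a rapidly rotating unit vector with the same local mean. Write $h=(h',h'')\in\mathbb C\times\mathbb R^{m_1-2}$, put $\varrho=(1-|h''|^2)^{1/2}>|h'|$, and define

$$\Theta(h,\varphi)=\left(\varrho\,\frac{\varrho e^{\mathrm i\varphi}+h'}{\varrho+\overline{h'}e^{\mathrm i\varphi}},\ h''\right).$$

This is a smooth unit vector. By the mean value property, its average over $\varphi$ is $h$.

For $\omega\ge4$, let $e_1(t)=\Theta(h(t),\omega t)$. On $[0,1/\omega]$ we have $h=0$. Modify $e_1$ there, smoothly, on the unit sphere and independently of $z_f$, so that $e_1(0)=y_1(0)$.

Apply $\xi=\zeta(e_1,e_2)$. The endpoint $z(t_1)$ is continuous in $z_f$. By averaging, it converges to $z_f$ as $\omega\to\infty$, uniformly on the ball $|z_f|\le b_0$. For large $\omega$, the map $z_f\mapsto z_f-z(t_1)$ sends this ball into itself. Brouwer's theorem gives a fixed point, at which $z(t_1)=0$. Also $|y_1(t_1)|=\frac12$.

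Along this trajectory, $|\xi|\le\sqrt2$ and $|z|\le b+\sqrt2\|\mathsf B\|t_1$. So $\xi^T\eta$ is bounded independently of $\mu$, $\omega$ and the initial state. On the other hand, $\mu y_1^T\dot y_1=\mu\zeta\dot\zeta\le-\mu/(4t_1)$. By (4.5), the trajectory is dissipative for large $\mu$. $\square$

**Lemma 4.4.** *Fix $\mu$ so large that Lemmas 4.2 and 4.3 apply. There are $t_2,c_0,\beta_0>0$ with the following property. For every $\beta\ge\beta_0$ and every initial state, some piecewise continuous $\ell$ on $[0,t_2]$ with $|\ell|^2\le c_0\beta$ multiplies the energy norm by at most $e^{-\beta}$.*

**Proof.** Fix an initial state of unit energy norm. Apply the gain of Lemma 4.2, and then follow the trajectory of Lemma 4.3 to a state $(0,y^\circ)$ with $y^\circ\ne0$.

For nearby initial states, use the same gain in the first stage. In the second stage, add to $\xi$ a correction that matches the new initial value of $y_1$, vanishes at the final time, and makes $z$ end at a prescribed small vector $z^\circ$. By controllability, this correction can be chosen linear in $z^\circ$ and in the deviation of the state, so it is small in $C^1$. The inequality $w^Ty<0$ therefore persists with a uniform margin. By (4.7), a whole neighborhood of the initial state can be steered to $(z^\circ,y^\circ)$, for all small $z^\circ$, in a fixed time and with uniformly bounded gains.

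Let $\xi^\circ=(y^\circ,0)$. For large $\beta$, take

$$z^\circ=-(\beta I+\mathsf A)^{-1}\mathsf B\xi^\circ=O(1/\beta).$$

Continue for one unit of time along $\xi=e^{-\beta t}\xi^\circ$ and $z=e^{-\beta t}z^\circ$. This solves (4.3) with

$$w=e^{-\beta t}\big(-\mu\beta y^\circ+O(1),\,0\big),\qquad w^Ty=e^{-2\beta t}\big(-\mu\beta|y^\circ|^2+O(1)\big).$$

The trajectory is dissipative, and (4.7) gives $|\ell|^2=O(\beta)$. It multiplies the energy norm by $e^{-\beta}$, and the earlier stages do not increase that norm.

Finitely many such neighborhoods cover the unit sphere. Take the largest of their constants and times, and extend the gains by zero. Homogeneity covers all other initial states. $\square$

**Proof of Theorem 4.1.** *Step 1: Separation of the fixed modes.*

Let $\mathcal C$ be the controllable subspace and $\mathcal N$ the unobservable subspace of $(\mathsf A,\mathsf B,\mathsf C)$. By (4.3) and (4.6), the subspaces

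$$(\mathcal C\cap\mathcal N)\times\{0\}\ \subset\ \mathcal C\times\mathbb R^{m_1}$$

are invariant for every $\ell$. The closed loop is thus block triangular with three diagonal blocks. The first and third are constant, and by Lemma 4.1(iii) their eigenvalues are exactly the fixed modes.

The middle block is the closed loop of the orthogonal compression of (4.3) to $\mathcal C\cap(\mathcal C\cap\mathcal N)^\perp$. This compression is controllable and observable, and it satisfies (4.4). Choose $\mu$ so that Lemma 4.4 applies to it, and define $F$ by (4.2). If $r=\operatorname{rank}[E\ \ B]$, then $\Pi=I$, and $F>0$ for large $\mu$.

*Step 2: Proof of (a).*

Lemma 4.1 and (4.6) give the order, regularity and impulse-freeness. The pH property follows from Lemma 4.1(i) and

$$A-BK(t)C=\big(J-R-BK(t)B^T\big)Q .$$

The constant blocks bound the decay rate by $\rho_*$. The coefficient matrix has norm $O(1+g)$, so Gronwall's inequality bounds the rate by $c_2g$.

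*Step 3: Proof of (b).*

We damp a basis of solutions one after another, an idea used by Ghisi, Gobbino and Haraux (2016). Let $n'$ be the dimension of the middle block. Choose a basis that is orthonormal for its energy norm, and put $T=n't_2$ and $\beta=g/c_0$.

On the $j$th interval of length $t_2$, apply Lemma 4.4 to the current value of the solution that started at the $j$th basis vector. No interval increases the energy norm of any solution. Hence the transition matrix over $[0,T]$ has energy norm at most $\sqrt{n'}e^{-\beta}$.

Extend $\ell$ periodically and mollify it. This preserves $|\ell|^2\le g$. The coefficient matrices converge boundedly almost everywhere, so the transition matrices converge. We obtain a smooth periodic $\ell$ whose monodromy matrix on the middle block has energy norm at most $2\sqrt{n'}e^{-\beta}$.

For large $g$, that block decays at rate at least $g/(2c_0T)$. The Floquet multipliers of a block triangular system are those of its diagonal blocks. This proves (b) with $c_1=1/(2c_0T)$.

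*Step 4: The solvability criterion.*

Condition (4.1) holds on $\Re(s)\ge-\alpha$ exactly when $\rho_*>\alpha$. Sufficiency follows from (b).

For necessity, consider any feedback solving Problem 2.2 and any fixed mode $s$. If $(sE-A)x_0=0$ and $Cx_0=0$ with $x_0\ne0$, then $e^{st}x_0$ is a closed-loop solution. If $f^*(sE-A)=0$ and $f^*B=0$ with $f\ne0$, then $f^*Ex(t)=e^{st}f^*Ex(0)$ along all solutions. Here $f^*E=f^*(E+BFC)$ is nonzero by regularity, and impulse-freeness allows an initial value with $f^*Ex(0)\ne0$. In both cases the decay rate is at most $-\Re(s)$. $\square$

**Remark 4.1.** The hypotheses, the test (4.1) and the formula (4.2) use only the coefficient matrices. The theorem decides which rates are attainable. It gives no polynomial bound on $\mu$, on the period, or on the cost of computing $\ell$.

For the plants of Theorem 3.1, the order $r=n=r_0+m$ is admissible and $\rho_*=\infty$. Periodic positive definite gains therefore attain every rate on these plants, whether or not the formula is satisfiable.

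**Example 4.1.** For $z,y\in\mathbb R^m$, consider

$$\dot z=-z+y,\qquad \dot y=z-4y+u .$$

This system is pH with $Q=I$, and it has $r_0=m$ and $\rho_*=\infty$. If $m\ge2$, Theorem 4.1 provides every decay rate with one fixed $F>0$.

If $F=0$, then for every $m$ and every $K(t)\ge0$,

$$\tfrac12\tfrac{d}{dt}\big(|z|^2-|y|^2\big)=-|z|^2+4|y|^2+y^TK(t)y\ \ge\ -\big(|z|^2-|y|^2\big).$$

The decay rate is at most $1$. So the derivative gain cannot be omitted.

Now let $m=1$, so that the only admissible orders are $r_0$ and $r_0+1$. A pH closed loop requires $F\ge-1$, and it satisfies $(1+F)\dot y=z-(4+K(t))y$. A solution starting with $z>0$ and $y\ge0$ keeps these signs. Hence $\dot z\ge-z$, and the rate is again at most $1$. So the hypothesis $r\ge r_0+2$ cannot be weakened to $r\ge r_0+1$.

## 5. Conclusion

The pH structure makes output-feedback stabilization easy, but it does not make the best decay rate computable in polynomial time unless P = NP. That rate is NP-hard to approximate within an exponential factor, for classes ranging from independent dampers to structure-preserving controllers of degree $n^\theta$, $\theta<1$. With a periodic positive definite gain and an admissible dynamical order at least $r_0+2$, only the fixed modes limit the rate. Two questions remain: how long the period must be, and which multiport systems attain these rates at order $r_0+1$.

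## References

Ahmadi, A. A., Chaudhry, A., Narang, I., and Tang, Y. (2026). Complexity of output feedback stabilization. arXiv:2609.20636.

Barkai, G., and Shames, I. (2026). On the NP-hardness of unconstrained static output feedback stabilization. arXiv:2609.38728.

Blondel, V., and Tsitsiklis, J. N. (1997). NP-hardness of some linear control design problems. *SIAM J. Control Optim.*, 35, 2118–2127.

Brockett, R. W. (1999). A stabilization problem. In *Open Problems in Mathematical Systems and Control Theory*, 75–78. Springer.

Brockett, R. W., and Byrnes, C. I. (1981). Multivariable Nyquist criteria, root loci, and pole placement: a geometric viewpoint. *IEEE Trans. Automat. Control*, 26, 271–284.

Chu, D., and Mehrmann, V. (2024). Stabilization of linear port-Hamiltonian descriptor systems via output feedback. arXiv:2403.18967.

Dai, L. (1989). *Singular Control Systems*. Springer.

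Davies, E. B., and Simon, B. (2006). Eigenvalue estimates for non-normal matrices and the zeros of random orthogonal polynomials on the unit circle. *J. Approx. Theory*, 141, 189–213.

Duindam, V., and Stramigioli, S. (2004). Port-based asymptotic curve tracking for mechanical systems. *European J. Control*, 10, 411–420.

Ghisi, M., Gobbino, M., and Haraux, A. (2016). The remarkable effectiveness of time-dependent damping terms for second order evolution equations. *SIAM J. Control Optim.*, 54. arXiv:1506.06915.

Jakovčević Stor, N., Mitchell, T., Tomljanović, Z., and Ugrica, M. (2021). Fast optimization of viscosities for frequency-weighted damping of second-order systems. arXiv:2104.04035.

Kailath, T. (1980). *Linear Systems*. Prentice-Hall.

Liu, Z. (2026). Computational complexity of static output feedback stabilization. arXiv:2610.00390.

Löfberg, J. (2026). Static output-feedback stabilization is NP-hard. arXiv:2609.16886.

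Mehrmann, V., and Mengi, E. (2024). Minimization of the pseudospectral abscissa of a quadratic matrix polynomial. arXiv:2409.04297.

Moreau, L., and Aeyels, D. (2004). Periodic output feedback stabilization of single-input single-output continuous-time systems with odd relative degree. *Systems Control Lett.*, 51, 395–406.

Rosenthal, J. (1994). On dynamic feedback compensation and compactification of systems. *SIAM J. Control Optim.*, 32, 279–296.

Shi, S., and Zhang, J. (2025). Coefficient-level output-feedback stabilization of linear port-Hamiltonian descriptor systems. arXiv:2512.23203.

Veselić, K. (2011). *Damped Oscillations of Linear Systems*. Springer.

Wei, D. (2021). Diffusion and mixing in fluid flow via the resolvent estimate. *Sci. China Math.*, 64, 507–518.

## Appendix A. Proof of Lemma 4.1

The first step follows the reductions of Chu and Mehrmann (2024) and Shi and Zhang (2025).

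*Step 1: Coordinates.*

Choose any pH representation. The nonsingular matrix $A-BK'C$ has $Q$ as a right factor, so $Q$ is nonsingular. After multiplying the state equation by $Q^T$, we may assume

$$E\ge0,\qquad A+A^T\le0,\qquad C=B^T.$$

Choose a basis of $\ker C$ in which the quadratic form $E$ is $\operatorname{diag}(I,0)$. Complete it by $m$ vectors that $C$ maps to the unit vectors. Since $E\ge0$, these can be chosen $E$-orthogonal to $\ker C$. After the corresponding congruence, $x=(z,\lambda,y)$ and

$$E=\operatorname{diag}(I,0,E_0),\qquad C=B^T=[0\ \ 0\ \ I],\qquad E_0\ge0 .$$

It follows that $z\in\mathbb R^{r_0}$. The equation $Ex=Bu$ means that $z=0$ and $u=E_0y$, which characterizes $E_0$ independently of the representation.

Since $E+BF'C=\operatorname{diag}(I,0,E_0+F')$, we have $\operatorname{rank}(E_0+F')=m_1$. Since $E+BFC=\operatorname{diag}(I,0,\mu\Pi)$, part (i) follows.

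*Step 2: Elimination.*

Let $A_0=A-BK_0C$. We claim that its principal block for the variables $(\lambda,y_2)$ is nonsingular. Extend a null vector of that block by zeros to a vector $x$. Then

$$0=x^TA_0x\le-y^TK_0y,$$

so $y=0$. Thus $(E+BF'C)x=0$, and

$$(A-BK'C)x=A_0x\in\operatorname{range}\operatorname{diag}(I,0,\Pi)=\operatorname{range}(E+BF'C).$$

Regularity and impulse-freeness give $x=0$, which proves the claim.

Under (4.2), the equations are

$$\dot z=(A_0x)_z,\qquad 0=(A_0x)_\lambda,\qquad \mu\dot y_1=(A_0x)_{y_1}+w_1,\qquad 0=(A_0x)_{y_2}+w_2 .$$

By the claim, the second and fourth equations determine $(\lambda,y_2)$ linearly from $(z,y_1,w_2)$. This gives (4.3), with coefficients independent of $\mu$. Moreover,

$$z^T(\mathsf Az+\mathsf B\xi)-\xi^T(\mathsf Cz+\mathsf D\xi)=x^TA_0x\le0,$$

which proves (ii).

*Step 3: Fixed modes.*

Replacing $A$ by $A_0$ does not change the ranks in (4.1). By Step 2, the $\lambda$-rows of $A_0$ are linearly independent, and $(z,\xi)\mapsto x$ is a bijection onto their kernel $\mathcal X$.

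The matrix $[sE-A_0\ \ B]$ has full row rank exactly when $x\mapsto sz-(A_0x)_z$ is surjective on $\mathcal X$. This says that $[sI-\mathsf A\ \ \mathsf B]$ has full row rank.

The equations $(sE-A_0)x=0$ and $Cx=0$ say that $x\in\mathcal X$, $\xi=0$, $\mathsf Cz=0$ and $\mathsf Az=sz$. They have a nonzero solution exactly when $s$ is an unobservable eigenvalue. This proves (iii). $\square$
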